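\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\A{\mathcal A}
\def\d{{\rm d}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\tr{\operatorname{tr}}
\def\dist{\operatorname{dist}}

\begin{document}
\begin{center}
{\bf FINDING DIRECTIONAL STATIONARY POINTS\\ WITHOUT THE DESCENT PROPERTY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Mohammadi proved that the subderivative method finds an $\eps$-directional stationary point in $O(\eps^{-2})$ iterations under a descent property, which for continuous functions is a global upper bound on curvature. We obtain the same rate, in expectation, for a perturbed subderivative method when curvature is bounded only infinitesimally and only at proximal points. The objective may be discontinuous, extended-real-valued, or nowhere Lipschitz. As a consequence, we determine exactly which one-sided constraints on the generalized Hessian yield a complexity bound. If the positive semidefinite matrices allowed by the constraint form a bounded set, then $O(\eps^{-2})$ queries suffice. Otherwise, no finite number does. When only the trace of the Hessian is bounded above, we prove an optimal dimension-free bound that uses function values alone.}

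\section{Introduction}
We study the problem
\begin{equation}\label{prob}
\mbox{minimize}\;\; f(x)\quad\mbox{subject to}\;\; x\in\R^n .
\end{equation}
Throughout, $f:\R^n\to(-\infty,\infty]$ is lower semicontinuous (l.s.c.), bounded below, and finite at a starting point $x_0$, and $\Delta>0$ satisfies $f(x_0)-\inf f\le\Delta$. A point $x$ with $f(x)<\infty$ is \emph{$\eps$-d-stationary} if
\[
\d f(x)(w):=\liminf_{t\downarrow0,\;w'\to w}\frac{f(x+tw')-f(x)}{t}\ \ge\ -\eps\qquad\mbox{whenever }\|w\|\le1 .
\]
The convergence theorem of Mohammadi \cite[Theorem~4.7]{m} shows that the subderivative method with Armijo backtracking finds such a point in $O(\eps^{-2})$ iterations, provided that $f$ has the \emph{descent property}
\begin{equation}\label{des}
f(y)\le f(x)+\d f(x)(y-x)+\tfrac L2\|y-x\|^2\qquad x,y\in\R^n .
\end{equation}
The method is intended for non-regular and possibly non-Lipschitz functions. However, a continuous function satisfying \eqref{des} is a quadratic plus a concave function, and so is locally Lipschitz; see Proposition~\ref{suf}. Our aims are
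\begin{itemize}
\item to keep the rate $O(\eps^{-2})$ under a much weaker assumption than \eqref{des},
\item to identify cases in which the bound stays independent of the dimension,
\item to show that no weaker constraint on curvature alone gives any bound.
\end{itemize}

\subsection{Our Contribution}
Call a symmetric matrix $A$ a \emph{sub-Hessian} of $f$ at $y$ if $f(y)<\infty$ and, for some $v\in\R^n$,
\[
f(y+d)\ge f(y)+\la v,d\ra+\tfrac12\la Ad,d\ra\qquad\mbox{for all small }d .
\]
Fix $M>0$, and call $y$ a \emph{proximal point} of $z$ if it minimizes $f+\frac M2\|\cdot-z\|^2$. We replace \eqref{des} by the requirement that the sub-Hessians at proximal points satisfy
\begin{equation}\label{cond}
A\succeq-MI\quad\Longrightarrow\quad A\preceq LI .
\end{equation}
Nothing is required at other points. We prove the following results.

\begin{enumerate}
\item Under \eqref{cond}, a subderivative method with random perturbations in place of the line search returns an $\eps$-d-stationary point. Its expected number of iterations is at most
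\[
C\,(1+L/M)^{Cn}\,\big(1+L\Delta/\eps^2\big),
\]
where $C$ is an absolute constant (Theorem~\ref{main}). For $M\ge nL$ this is the dimension-free rate of \cite{m}. A continuous function satisfying \eqref{des} satisfies \eqref{cond} for every $M$.

\item Under \eqref{cond}, at least $\frac23(1+L/M)^n$ queries are necessary, and deterministic algorithms admit no finite bound (Theorem~\ref{lower}).

\item Suppose that \eqref{des} is replaced by its averaged version
\begin{equation}\label{mean}
\E f(x+ru)\le f(x)+\frac{\Lambda}{2n}r^2\qquad x\in\R^n,\ r>0,
\end{equation}
where $u$ is uniform on the unit sphere. Then $\lceil648\Lambda\Delta/\eps^2\rceil$ function values suffice with probability $2/3$ (Theorem~\ref{trace}). For $n\ge7$ this order is optimal, even if gradients are available.

\item Let $\A$ be a set of symmetric matrices that is closed and downward closed, and consider the functions whose sub-Hessians all lie in $\A$. This class has complexity $O(\eps^{-2})$ if $\{A\in\A\mid A\succeq0\}$ is bounded, and infinite complexity otherwise (Theorem~\ref{dich}). For continuous functions, \eqref{des} is the single case $\A=\{A\mid A\preceq LI\}$.
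\end{enumerate}

Section~\ref{s2} contains examples, earlier work, and the facts we quote. Section~\ref{s3} turns information on sub-Hessians into information on the proximal mapping. Section~\ref{s4} presents the algorithms, their analysis, and the lower bounds.

\section{Examples}\label{s2}
The following objectives lie outside the scope of \eqref{des}. Proposition~\ref{suf} shows that our results apply to them.

\begin{Example}[\bf a nowhere Lipschitz function]\label{nowhere}
Let $n\ge2$, let $\{a_i\}$ be dense in $\R^n$, and let $c_i>0$ satisfy $\sum_ic_i(1+\|a_i\|)<\infty$. The function
\[
f(x)=\tfrac12\|x\|^2-\sum_{i=1}^\infty c_i\|x-a_i\|^{1/2}
\]
is continuous and bounded below. Since $\|\cdot\|^{1/2}$ is subharmonic, \eqref{mean} holds with $\Lambda=n$. For the same reason, $\E f(a_i+ru)\le f(a_i)+r^2/2-c_i\sqrt r$. Hence $f$ is not Lipschitz, and not a difference of convex functions, on any open set.
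\end{Example}

\begin{Example}[\bf logarithmic energies]
Let $F:\mathbb C^k\to\mathbb C^m$ be a nonzero polynomial mapping and let $\|\cdot\|_*$ be any complex norm. Consider the non-amenable composite function
\[
f(z)=\|z\|^2-\log\|F(z)\|_* .
\]
It is l.s.c., bounded below, and infinite at the zeros of $F$. Since $\log\|F\|_*$ is plurisubharmonic, \eqref{mean} holds on $\R^{2k}$ with $\Lambda=4k$, whatever the degree and the coefficients of $F$. The choice $F(z)=\prod_{i<j}(z_i-z_j)$ gives the energy of $k$ planar charges in a quadratic field.
\end{Example}

\begin{Example}[\bf unbounded trace]
For $n\ge2$, let $f(x)=\frac12\|x\|^2+e^{1/\|x\|}$ and $f(0)=\infty$. With $r=\|x\|$, the eigenvalues of the Hessian are $1-r^{-3}e^{1/r}$ and $1+(r^{-4}+2r^{-3})e^{1/r}$. Its trace is unbounded above, so \eqref{mean} fails. If the first eigenvalue is at least $-1$, then $r>1$ and the second is at most $7$. Thus \eqref{cond} holds with $(L,M)=(7,1)$.
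\end{Example}

\begin{Example}[\bf arbitrary obstacles]\label{obst}
Let $X=\zeta+\delta\mathbb Z^n$ and $f_0=\frac L2\dist^2(\cdot\,;X)$. The proximal points of $z$ for $f_0$ are the points $a+\frac M{L+M}(z-a)$, where $a\in X$ is nearest to $z$. For $\frac M{L+M}<\beta<1$, they lie in the interior of
\[
K=X+[-\beta\delta/2,\beta\delta/2]^n,
\]
where $\nabla^2f_0=LI$. Every l.s.c.\ function $f\ge f_0$ that agrees with $f_0$ on $K$ therefore satisfies \eqref{cond} at its proximal points. Even for $M=nL$, the region where $f$ is arbitrary can occupy a fixed proportion of the space.
\end{Example}

\subsection{Related works}
\begin{itemize}\item{\bf Upper bounds for problem \eqref{prob}}\end{itemize}
Directional stationary points of nonsmooth differences of convex functions are computed in \cite{pra,fy}. Beck and Hallak \cite{bh1,bh2} treat a smooth function minus a convex one. Greenstein and Hallak obtain d-stationarity of accumulation points from a random exploration step \cite{gh1}, and finite-time guarantees for a smooth function minus a convex one over convex sets \cite{gh2}. For smooth functions, the constant $L$ has been allowed to grow with the gradient \cite{zhsj,li}. All these objectives are locally Lipschitz, unlike Example~\ref{nowhere}.

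The random search in Theorem~\ref{trace} goes back to Matyas \cite{mat}, and sampling at dyadic scales is used in \cite{gol}. For functions with Lipschitz gradient, $O(nL\Delta/\eps^2)$ function values suffice \cite{ns}. Bounds for smooth functions in terms of traces rather than dimension are studied in \cite{yue,ptj}. We know of no earlier complexity bound under \eqref{cond} or \eqref{mean} alone.

\begin{itemize}\item{\bf Lower bounds}\end{itemize}
For general Lipschitz functions, no finite number of queries guarantees approximate stationarity; see \cite{zlj,ks}. Our Lemma~\ref{oned} is a version of this known fact. For smooth functions, the order $L\Delta/\eps^2$ is optimal in high dimension \cite{cdhs}, and up to logarithms from dimension six on \cite{opw}. We will quote the following result of Zhou, Liu, and Suzuki \cite[Corollary~8]{zls}. Let $n\ge7$ and let $\eps/\sqrt{L\Delta}$ be small enough. A randomized algorithm that finds $x$ with $\|\nabla f(x)\|<\eps$ with probability $1/2$, for all $f$ with $L$-Lipschitz gradient and gap at most $\Delta$, needs $\Omega(L\Delta/\eps^2)$ value and gradient queries.

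\begin{itemize}\item{\bf Ideas taken from elliptic equations}\end{itemize}
Sub-Hessians and regularization by inf-convolution belong to the theory of viscosity solutions \cite{cil}. Describing a class of functions by a monotone set of matrices follows Harvey and Lawson \cite{hl}. Estimating the volume of the set of proximal points through a Jacobian is the Alexandrov--Bakelman--Pucci method \cite{cc}. Savin \cite{sav} showed that this method needs ellipticity only for a restricted range of Hessians, and \eqref{cond} is in that spirit. Inequality \eqref{cacc} below is a Caccioppoli estimate for the heat kernel.

\subsection{Preliminaries}
The norm is Euclidean, $t_+=\max\{t,0\}$, $t_-=(-t)_+$, and $Z$ is a standard Gaussian vector in $\R^n$. A finite function $\chi$ is \emph{$\ell$-semiconcave} if $\chi-\frac\ell2\|\cdot\|^2$ is concave, and \emph{semiconcave} if this holds for some $\ell$.

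We use Alexandrov's theorem in the following form; see \cite[Chapter~13]{rw} and \cite[Chapter~6]{eg}. For a finite convex function $\psi$ there is a Borel set $D$ of full measure such that, at each $z\in D$, the function $\psi$ has a second-order Taylor expansion with a matrix $\nabla^2\psi(z)$, and $\nabla\psi|_D$ is differentiable with this derivative. The distributional Hessian of $\psi$ is $\nabla^2\psi(z)\,dz$ plus a positive semidefinite singular measure. We need three consequences.

\begin{itemize}
\item[(F1)] A semiconcave function $\chi$ with $\nabla^2\chi\preceq\ell I$ almost everywhere is $\ell$-semiconcave.
\item[(F2)] If $\chi$ is semiconcave and has polynomial growth, then the heat equation gives
\[
\E\chi(\sqrt tZ)-\E\chi(\sqrt sZ)\le\frac12\int_s^t\E\,\tr\nabla^2\chi(\sqrt rZ)\,dr\qquad 0\le s\le t .
\]
\item[(F3)] If $E\subseteq D$ is Borel and $\det\nabla^2\psi\ge m>0$ on $E$, then for every Borel function $\rho\ge0$,
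\[
\int_{\nabla\psi(E)}\rho(y)\,dy\ \ge\ m\int_E\rho(\nabla\psi(z))\,dz .
\]
\end{itemize}
Assertion (F3) is the area formula \cite[Chapter~3]{eg}. It applies because $\nabla\psi$ is Lipschitz on each of countably many pieces of $D$ and is injective on $E$. Indeed, $\nabla\psi(z)=\nabla\psi(z')$ makes $\psi$ affine on $[z,z']$, and then $\nabla^2\psi(z)\succ0$ forces $z'=z$.

\section{Second-order variational analysis at proximal points}\label{s3}
For $M>0$, define the Moreau envelope $h$ of $f$ and an associated convex function $\psi$ by
\[
h(z)=\min_y\Big\{f(y)+\frac M2\|y-z\|^2\Big\},\qquad
\psi(z)=\frac{\|z\|^2}2-\frac{h(z)}M=\max_y\Big\{\la y,z\ra-\frac{\|y\|^2}2-\frac{f(y)}M\Big\}.
\]
The function $h$ is $M$-semiconcave, has at most quadratic growth, and satisfies $\inf f\le h\le f$. It increases pointwise to $f$ as $M\to\infty$ \cite[Theorem~1.25]{rw}.

Let $D$ be the set given by Alexandrov's theorem for $\psi$. Proximal points of $z$ are subgradients of $\psi$ at $z$, so each $z\in D$ has the unique proximal point $T(z):=\nabla\psi(z)$. Put $y=T(z)$ and $v=\nabla h(z)=M(z-y)$. Minimality of $y$ gives $f(y+d)\ge f(y)+\la v,d\ra-\frac M2\|d\|^2$ for all $d$. Hence
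\begin{equation}\label{prox}
h(z)=f(y)+\frac{\|v\|^2}{2M}\qquad\mbox{and}\qquad \d f(y)(w)\ge\la v,w\ra\quad\mbox{for all }w .
\end{equation}

\begin{Definition}[\bf conditional descent property]
Let $L,M>0$ and $c\in(-\infty,\infty]$. We say that $f$ has the $(L,M)$-conditional descent property below $c$ if \eqref{cond} holds for every sub-Hessian $A$ of $f$ at every proximal point of every $z$ with $h(z)<c$. We omit $c$ when $c=\infty$.
\end{Definition}

\begin{Proposition}[\bf sufficient conditions]\label{suf}
The $(L,M)$-conditional descent property below $c$ holds in each of the following cases.
\begin{itemize}
\item[1.] $f$ is finite, continuous, and satisfies \eqref{des}. In this case $f$ is $L$-semiconcave.
\item[2.] $f$ is $C^2$ on its open domain, and $\nabla^2f(y)\preceq LI$ whenever $\nabla^2f(y)\succeq-MI$ and $f(y)+\|\nabla f(y)\|^2/(2M)<c$.
\item[3.] $f$ satisfies \eqref{mean} and $L\ge\Lambda+(n-1)M$. In this case all sub-Hessians have trace at most $\Lambda$.
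\item[4.] $f\ge f_0$, where $f_0$ has the property, and $f=f_0$ near every proximal point of $f_0$.
\end{itemize}
\end{Proposition}
\begin{proof}
In case (1), maximizing $f-k\|\cdot-x\|^2$ over a ball around $x$ with $k$ large shows that the points where a smooth function touches $f$ locally from above are dense. At such a point $y$ we have $\d f(y)\le\la p,\cdot\ra$ for some $p$. By \eqref{des}, a quadratic with Hessian $LI$ then lies above $f$ everywhere and touches it at $y$. The infimum of these quadratics is $L$-semiconcave, hence continuous, and equals $f$ on a dense set. So $f$ is $L$-semiconcave, and all its sub-Hessians are at most $LI$.

In case (2), a proximal point $y$ of $z$ satisfies $h(z)=f(y)+\|\nabla f(y)\|^2/(2M)$, and sub-Hessians at $y$ are at most $\nabla^2f(y)$. In case (3), averaging the definition of a sub-Hessian over a small sphere gives $\tr A\le\Lambda$, and \eqref{cond} follows. In case (4), $f$ and $f_0$ have the same envelope, the same proximal points, and the same sub-Hessians there.
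\end{proof}

\begin{Lemma}[\bf sub-Hessians from the proximal mapping]\label{dual}
For $z\in D$ and $\delta>0$, the matrix $M\big((\nabla^2\psi(z)+\delta I)^{-1}-I\big)$ is a sub-Hessian of $f$ at $T(z)$.
\end{Lemma}
\begin{proof}
Put $y=T(z)$, $H=\nabla^2\psi(z)+\delta I$, and $\varphi=\frac12\|\cdot\|^2+f/M$. Then $\varphi(y)=\la y,z\ra-\psi(z)$, and $\psi(z+a)\le\psi(z)+\la y,a\ra+\frac12\la Ha,a\ra$ for small $a$. Taking $a=H^{-1}d$ with $d$ small, we get
\[
\varphi(y+d)\ge\la y+d,z+a\ra-\psi(z+a)\ge\varphi(y)+\la z,d\ra+\tfrac12\la H^{-1}d,d\ra .
\]
Subtract $\frac12\|y+d\|^2$ and multiply by $M$.
\end{proof}

From now on we write
\[
\kappa=\frac L{L+M},\qquad \ell=\kappa M=(1-\kappa)L,\qquad \bar h=\min\{h,c\}.
\]
A subderivative step need not decrease $f$. The next result shows that it does lead to a low value of the envelope if it starts at a proximal point.

\begin{Corollary}[\bf descent for the envelope]\label{env}
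Let $f$ have the $(L,M)$-conditional descent property below $c$. Then $\bar h$ is $\ell$-semiconcave. Moreover, for $z\in D$ with $h(z)<c$ and $y=T(z)$:
\begin{itemize}
\item[(i)] $\det\nabla^2\psi(z)\ge(1-\kappa)^n$;
\item[(ii)] if $\|w\|\le1$ and $\d f(y)(w)<-\eps$, then $\bar h\big(y+\frac\eps Lw\big)\le f(y)-\frac{\eps^2}{2L}$.
\end{itemize}
\end{Corollary}
\begin{proof}
The matrix in Lemma~\ref{dual} is at least $-MI$, hence at most $LI$. Letting $\delta\downarrow0$ gives $\nabla^2\psi(z)\succeq(1-\kappa)I$. This proves (i) and shows that $\nabla^2\bar h\preceq\ell I$ almost everywhere on $\{h<c\}$. At the remaining points $\bar h$ attains its maximum, so its Hessian is negative semidefinite wherever it exists. By (F1), $\bar h$ is $\ell$-semiconcave.

For (ii), put $v=\nabla h(z)$ and $d=\frac\eps Lw$, so that $y+d=z+(d-v/M)$. Since $1/\ell=1/L+1/M$, we have $\ell\|d-v/M\|^2\le L\|d\|^2+\|v\|^2/M$. Semiconcavity and \eqref{prox} now give
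\[
\bar h(y+d)\le h(z)+\la v,d-v/M\ra+\frac\ell2\|d-v/M\|^2\le f(y)+\la v,d\ra+\frac L2\|d\|^2 .
\]
Finally, $\la v,d\ra<-\eps^2/L$ by \eqref{prox}, and $\|d\|\le\eps/L$.
\end{proof}

\begin{Corollary}[\bf trace bounds pass to the envelope]\label{envtr}
Let $\Lambda>0$ and suppose that all sub-Hessians of $f$ have trace at most $\Lambda$. Then, for every $M>0$ and $z\in D$,
\[
\det\nabla^2\psi(z)\ge e^{-\Lambda/M}\qquad\mbox{and}\qquad\tr\nabla^2h(z)\le\Lambda .
\]
\end{Corollary}
\begin{proof}
Put $B=\nabla^2\psi(z)$. Letting $\delta\downarrow0$ in Lemma~\ref{dual} shows that $B\succ0$ and $\tr B^{-1}\le n+\Lambda/M$. The arithmetic-geometric mean inequality gives $\det B^{-1}\le(1+\frac\Lambda{nM})^n\le e^{\Lambda/M}$. Since $1-t\le t^{-1}-1$ for $t>0$, we also have $\tr\nabla^2h(z)=M\tr(I-B)\le M\tr(B^{-1}-I)\le\Lambda$.
\end{proof}

\section{Perturbed Subderivative Method}\label{s4}
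Given $\eps,L>0$, let $J$ be a random nonnegative integer independent of $Z$, and define
\[
\xi=2^J\sigma Z,\qquad \sigma=\frac{\eps}{6L\sqrt n},\qquad \P(J=j)=\tfrac34\,4^{-j}.
\]
Let $\xi_k,\xi_k'$, $k\ge0$, be independent copies of $\xi$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf Perturbed Subderivative Method}
\begin{itemize}
\item[0.] {\bf (Initialization)} Start from $x_0$ with $k=0$.
\item[1.] {\bf (Perturbation)} Put $y_k=x_k+\xi_k$. If $f(y_k)>f(x_k)+\eps^2/L$, put $y_k'=y_k$ and go to step 4.
\item[2.] {\bf (Termination)} If $y_k$ is $\eps$-d-stationary, return it.
\item[3.] {\bf (Direction Search)} Choose, by any measurable rule, $w_k$ with $\|w_k\|\le1$ and $\d f(y_k)(w_k)<-\eps$. Put $y_k'=y_k+\frac\eps Lw_k+\xi_k'$.
\item[4.] {\bf (Update)} Let $x_{k+1}$ be a point of least value among $x_k,y_k,y_k'$. Increase $k$ by one and go to step 1.
\end{itemize}
\end{minipage}}
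\end{center}

\begin{Remark}[\bf comparison with the subderivative method]
An iteration uses at most two function values and one direction sub-problem of \cite{m}. The method does not use $M$ or $\Delta$. Unlike the Armijo rule, it does use $L$.

Some discontinuous functions, such as $\|\cdot\|_0$, satisfy \eqref{des} but not \eqref{cond}. To cover both classes with one method, set $\xi_k=\xi_k'=0$ in every second iteration. This at most doubles the bound below. Under \eqref{des}, each such iteration stops or decreases $f$ by at least $\eps^2/(2L)$.
\end{Remark}

\subsection{Convergence Analysis}
The method can neither evaluate $h$ nor recognize proximal points. The key lemma says that a perturbation nevertheless either lands on a suitable proximal point with positive probability or gives a definite expected decrease of $f$. Put
\[
\eta=n\ell\sigma^2=\frac{(1-\kappa)\eps^2}{36L},\qquad p=\frac3{32}(1-\kappa)^{686n},\qquad
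G(b)=\{T(z)\mid z\in D,\ h(z)\le b+8\eta\}.
\]
We have not tried to optimize the numerical constants.

\begin{Lemma}[\bf landing on proximal points]\label{land}
Let $f$ have the $(L,M)$-conditional descent property below $c$. If $h(x)\le b$ and $b+8\eta<c$, then
\[
\P\big(x+\xi\in G(b)\big)+\frac1\eta\,\E\big(b-f(x+\xi)\big)_+\ \ge\ p .
\]
\end{Lemma}
\begin{proof}
We may assume $x=0$. Put $\lambda=n\kappa\le n$, $\alpha=e^{-\lambda}/4$, $s_j=2^j\sigma$, and $\eta_j=4^j\eta=\lambda Ms_j^2$. We use the Gaussian estimates
\begin{equation}\label{gauss}
\P(Z_1>\sqrt\lambda)\ge\frac{e^{-\lambda}}{2\sqrt2}>\alpha,\qquad
\P(\|Z\|^2>16n)\le2^{n/2}e^{-4n}\le\frac{e^{-n}}8\le\frac\alpha2 .
\end{equation}
The first follows from $(\sqrt\lambda+t)^2/2\le\lambda+t^2$, and the second from $\E e^{\|Z\|^2/4}=2^{n/2}$.

By Corollary~\ref{env}, the function $g(z)=b+\frac\ell2\|z\|^2-\bar h(z)$ is convex. It satisfies $g(0)\ge0$ and
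\begin{equation}\label{gb}
g(s_jZ)\le b-\bar h(s_jZ)+8\eta_j\qquad\mbox{if }\|Z\|^2\le16n .
\end{equation}
Since $\bar h$ is bounded below, the right-hand side is at most $9\eta_j$ for all large $j$, uniformly in $Z$.

\emph{Step 1: choice of scales.} Call an index $j\ge0$ \emph{active} if $\P(g(s_jZ)>9\eta_j)>\alpha$. By \eqref{gauss} and \eqref{gb}, only finitely many indices are active. If there are any, let $j_0$ be the largest and put
\[
E=\{g(s_{j_0}Z)>9\eta_{j_0},\ \|Z\|^2\le16n\}.
\]
Otherwise, put $j_0=0$ and $E=\{g(s_0Z)\ge0,\ \|Z\|^2\le16n\}$. In both cases $\P(E)\ge\alpha/2$. In the second case this uses $g(z)+g(-z)\ge2g(0)\ge0$.

On $E$, let $i(Z)$ be the least $i\ge j_0$ with $g(s_{i+1}Z)\le9\eta_{i+1}$. Let $E_i\subseteq D$ consist of the points $s_iZ\in D$ for which $E$ occurs and $i(Z)=i$. Then
\begin{equation}\label{mass}
\sum_i\P(s_iZ\in E_i)=\P(E)\ge\alpha/2 .
\end{equation}
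Every $z\in E_i$ satisfies $g(z)\ge0$ and $g(2z)\le36\eta_i$. If $i\ge1$, it also satisfies $g(z)>9\eta_i$, by the definition of $E$ when $i=j_0$ and by minimality when $i>j_0$. By \eqref{gb}, $\bar h(z)\le b+8\eta<c$ in all cases, so $\bar h=h$ near $z$. Since $f(T(z))\le h(z)$, it follows from \eqref{gb} that
\begin{equation}\label{good}
T(E_0)\subseteq G(b),\qquad f<b-4^i\eta\ \mbox{ on }T(E_i)\quad(i\ge1).
\end{equation}

\emph{Step 2: $T$ does not move $E_i$ far outward.} Fix $z\in E_i$ and put $q=\nabla g(z)$. Convexity gives
\[
\la q,z\ra\le g(2z)-g(z)\le36\eta_i,\qquad g(z')\ge\la q,z'\ra-36\eta_i\quad\mbox{for all }z' .
\]
The index $i+1$ is not active, so $\P(\la q,2s_iZ\ra>72\eta_i)\le\alpha$. By \eqref{gauss}, this forces $s_i\sqrt\lambda\,\|q\|\le36\eta_i$, that is, $\|q\|\le36\sqrt\lambda\,Ms_i$. Since $T(z)=z-\nabla h(z)/M=(1-\kappa)z+q/M$, we obtain
\[
\|T(z)\|^2\le\|z\|^2+72\lambda s_i^2+1296\lambda s_i^2 .
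\]
Thus the density $\rho_i$ of $s_iZ$ satisfies $\rho_i(T(z))\ge e^{-684\lambda}\rho_i(z)$ on $E_i$.

\emph{Step 3: change of variables.} By (F3) and Corollary~\ref{env}(i),
\[
\P\big(s_iZ\in T(E_i)\big)\ge(1-\kappa)^ne^{-684\lambda}\,\P(s_iZ\in E_i).
\]
The factor $4^i$ in \eqref{good} cancels the factor $4^{-i}$ in $\P(J=i)$. By \eqref{mass}, the quantity in the lemma is therefore at least
\[
\frac34\sum_i\P\big(s_iZ\in T(E_i)\big)\ge\frac3{32}(1-\kappa)^ne^{-685\lambda}\ge p,
\]
where the last step uses $e^{-\lambda}\ge(1-\kappa)^n$.
\end{proof}

\begin{Theorem}[\bf convergence rate under the conditional descent property]\label{main}
Let $f$ have the $(L,M)$-conditional descent property below $c=f(x_0)+\eps^2/L$. Then the perturbed subderivative method stops almost surely at an $\eps$-d-stationary point of value at most $c$. Its number $N$ of iterations satisfies
\[
\E N\le228\Big(1+\frac LM\Big)^{1373n}\Big(1+\frac{36L\Delta}{\eps^2}\Big).
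\]
In particular, if $M\ge nL$, then $\E N=O(1+L\Delta/\eps^2)$ with an absolute constant.
\end{Theorem}
\begin{proof}
If the method stops in iteration $k$, define $x_{k+1}$ to be the better of $x_k$ and $y_k$. For each iteration that is executed, put
\[
R_k=\mathbf 1\{\mbox{iteration $k$ stops}\}+\frac{f(x_k)-f(x_{k+1})}{\eta}\ \ge0 .
\]
{\bf Claim:} conditionally on the past, $\E R_k\ge p^2/2$.

Put $b=f(x_k)$. Then $h(x_k)\le b$ and $b+8\eta<c$, so Lemma~\ref{land} applies to $y_k$. If $\E(b-f(y_k))_+\ge p\eta/2$, the claim follows. Otherwise $\P(y_k\in G(b))\ge p/2$, and it suffices to show that $\E(R_k\mid y_k)\ge p$ whenever $y_k\in G(b)$.

Such a point satisfies $f(y_k)\le b+8\eta$, so it passes the test in step 1. If the method stops, then $R_k\ge1$. If it does not, Corollary~\ref{env}(ii) and $\eps^2/(2L)\ge18\eta$ give
\[
\bar h\big(y_k+\tfrac\eps Lw_k\big)\le b':=b-10\eta .
\]
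Since $b'<c$, the same bound holds for $h$, and Lemma~\ref{land} applies to $y_k'$ at level $b'$. We have $f\le b-2\eta$ on $G(b')$, and therefore
\[
R_k\ge\frac{(b-f(y_k'))_+}{\eta}\ge\mathbf 1\{y_k'\in G(b')\}+\frac{(b'-f(y_k'))_+}{\eta}.
\]
The right-hand side has conditional expectation at least $p$. This proves the claim.

On every run, $\sum_kR_k\le1+\Delta/\eta$. Taking expectations gives $\frac{p^2}2\,\E N\le1+\Delta/\eta$. It remains to substitute the values of $p$ and $\eta$ and to use $(1-\kappa)^{-1}=1+L/M$.
\end{proof}

Under \eqref{mean}, Theorem~\ref{main} and Proposition~\ref{suf}(3) give a constant that grows rapidly with $n$. A different argument removes this dependence and needs no derivatives.

\begin{Theorem}[\bf convergence rate under a trace bound]\label{trace}
Let $\Lambda>0$ and suppose that all sub-Hessians of $f$ have trace at most $\Lambda$, as is the case under \eqref{mean}. Fix $s>0$ and an integer $N\ge1$. Let $x_{k+1}$ be the better of $x_k$ and $x_k+sZ^{(k)}$, where the $Z^{(k)}$ are standard Gaussian vectors. Put $\hat x=x_\nu+s\sqrt U\,Z$, where $\nu$ is uniform on $\{0,\dots,N-1\}$, $U$ is uniform on $[0,1]$, and all draws are independent. Then, for every $\eps>0$,
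\[
\P(\hat x\mbox{ is not $\eps$-d-stationary})\le\frac6\eps\Big(\frac{\Delta}{Ns}+\frac{\Lambda s}2\Big).
\]
For $s=\eps/(18\Lambda)$ and $N=\lceil648\Lambda\Delta/\eps^2\rceil$, the right-hand side is at most $1/3$.
\end{Theorem}
\begin{proof}
For $x$ with $f(x)<\infty$, put $\gamma(x)=\E(f(x)-f(x+sZ))_+$ and $Y=x+s\sqrt UZ$. We show that
\begin{equation}\label{one}
\P(Y\mbox{ is not $\eps$-d-stationary})\le\frac6{\eps s}\Big(\gamma(x)+\frac{\Lambda s^2}2\Big).
\end{equation}
This proves the theorem, because $\sum_{k<N}\E\gamma(x_k)=f(x_0)-\E f(x_N)\le\Delta$.

\emph{Step 1: the estimate for the envelope.} Fix $M>0$ and put
\[
\chi=h(x+\cdot)-h(x),\qquad\gamma_M=\E\chi_-(sZ),\qquad \theta_M=\gamma_M+\Lambda s^2/2 .
\]
The functions $\chi$ and $\min\{\chi,0\}$ are semiconcave. By Corollary~\ref{envtr}, their Hessians have trace at most $\Lambda$ almost everywhere. For $0\le t\le s^2$, (F2) gives
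\[
\E\chi(\sqrt tZ)\le\Lambda t/2,\qquad \E\chi_-(\sqrt tZ)\le\gamma_M+\Lambda(s^2-t)/2 .
\]
Since $|\chi|=\chi+2\chi_-$, we obtain
\begin{equation}\label{l1}
\E|\chi(Y-x)|\le2\theta_M .
\end{equation}

Let $a=\eps s$. Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(t)=\min\{1,(a-t)_+/(2a)\}$. This function is concave with slopes in $[0,1]$, so $\Phi\circ\chi$ is semiconcave and $\Phi(t)\ge-t_-$. Almost everywhere,
\[
\tr\nabla^2(\Phi\circ\chi)\le\Lambda-\frac1{2a}\|\nabla\chi\|^2\,\mathbf 1\{|\chi|<a\}.
\]
Applying (F2) on $[0,s^2]$ and rearranging yields
\begin{equation}\label{cacc}
\E\big[\|\nabla h(Y)\|^2\,\mathbf 1\{|\chi(Y-x)|<a\}\big]\le4a\theta_M/s^2 .
\end{equation}
Markov's inequality, applied to \eqref{l1} and \eqref{cacc}, gives
\[
\P(\|\nabla h(Y)\|>\eps)\le\frac{2\theta_M}a+\frac{4a\theta_M}{s^2\eps^2}=\frac{6\theta_M}{\eps s}.
\]

\emph{Step 2: passage to $f$.} Put $S=\{z\in D\mid\|\nabla h(z)\|\le\eps\}$. For $z\in S$, the point $T(z)$ is $\eps$-d-stationary by \eqref{prox}, and $\|T(z)-z\|\le\eps/M$. Let $\rho$ be the density of $Y$, and let $\rho_M(z)$ be its infimum over the ball of radius $\eps/M$ around $z$. By (F3) and Corollary~\ref{envtr},
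\[
\P(Y\in T(S))\ge e^{-\Lambda/M}\int_S\rho_M\ge e^{-\Lambda/M}\Big(1-\frac{6\theta_M}{\eps s}-\int(\rho-\rho_M)\Big).
\]
Let $M\to\infty$. The last integral tends to zero by dominated convergence, since $\rho$ is continuous away from $x$. Likewise $\gamma_M\to\gamma(x)$, since $h\to f$ pointwise and $\chi_-\le f(x)-\inf f$. This gives \eqref{one}.
\end{proof}

\begin{Remark}[\bf optimality of the rates]
For $n\ge7$ and small $\eps$, the result of \cite{zls} quoted in Section~\ref{s2} shows that the order $L\Delta/\eps^2$ in Theorem~\ref{main} cannot be improved with value and subderivative queries. The same holds for the order $\Lambda\Delta/\eps^2$ in Theorem~\ref{trace}. To see this, apply that result to functions of the first seven coordinates with $(\Lambda/7)$-Lipschitz gradient.
\end{Remark}

\subsection{Necessity of the Assumptions}
In this subsection $x_0=0$. A \emph{local algorithm} chooses each query from a random seed and the earlier answers. The answer at $x$ may contain any information that is the same for all functions agreeing near $x$. This includes $f(x)$ and the whole function $\d f(x)$. In the lower bounds, the output counts as a query. The algorithm \emph{solves} a class if, for every member, its output is $\eps$-d-stationary with probability at least $2/3$.

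\begin{Lemma}[\bf hidden minimizers on a line]\label{oned}
Let $\eps,\Delta,\tau>0$, let $u$ be a unit vector, and let $Q\ge1$ be an integer. There is a random continuous piecewise affine function $\phi:\R\to[\Delta/2,\infty)$ with $\phi(0)\le\Delta$ and the following property. A local algorithm making $Q$ queries to $\phi(\la u,\cdot\ra)$ queries an $\eps$-d-stationary point with probability at most $\tau$.
\end{Lemma}
\begin{proof}
Take an integer $B\ge2Q/\tau$ and a closed interval $I_0\ni0$ of length $\Delta/(4\eps)$. For $i=1,\dots,Q$, divide $I_{i-1}$ into $B+2$ equal closed intervals, and choose $I_i$ uniformly among the $B$ inner ones. Let $\phi=\Delta/2+2\eps|I_i|$ at both endpoints of $I_i$, for $0\le i\le Q$. Interpolate linearly, and let $\phi$ increase at rate $2\eps$ away from $I_0$. At every $t\notin I_Q$, the function decreases toward $I_Q$ at rate at least $2\eps$. So an $\eps$-d-stationary point $x$ must satisfy $\la u,x\ra\in I_Q$.

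Fix the seed, and let $t_i$ be the inner product of $u$ with the $i$-th query. The restriction of $\phi$ to the open set $\R\setminus I_i$ is determined by $I_1,\dots,I_i$. By induction, the event $\{t_j\notin I_j\mbox{ for all }j<i\}$ is determined by $I_1,\dots,I_{i-1}$, and on this event so is $t_i$. The conditional probability that $t_i\in I_i$ is then at most $2/B$. Summing over $i$ and using $I_Q\subseteq I_i$ completes the proof.
\end{proof}

\begin{Theorem}[\bf the exponential factor and randomization are necessary]\label{lower}
Let $L,M,\eps,\Delta>0$. Consider the class of functions with the $(L,M)$-conditional descent property and $f(0)-\inf f\le\Delta$. If a local algorithm solves this class with at most $Q<\infty$ queries, then $Q\ge\frac23(1+L/M)^n$, and the algorithm is not deterministic.
\end{Theorem}
\begin{proof}
Take $\phi$ from Lemma~\ref{oned}, with $u$ the first coordinate vector and $0<\tau<1$, and put $f_1=\phi(\la u,\cdot\ra)$. Take $f_0$ and $K$ from Example~\ref{obst}, with $Ln\delta^2/8\le\Delta/2$, so that $0\le f_0\le f_1$. Let $f=f_0$ on $K$ and $f=f_1$ elsewhere. Since $K$ is closed, $f$ is l.s.c., and it belongs to the class by Proposition~\ref{suf}(4).

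Run the algorithm on $f_1$. If all its queries avoid $K$ and none is $\eps$-d-stationary for $f_1$, then the run on $f$ is identical and fails. Choose the shift $\zeta$ uniformly in $[0,\delta)^n$, independently of $\phi$ and the seed. Each query of the run on $f_1$ lies in $K$ with probability $\beta^n$. Hence $2/3\le Q\beta^n+\tau$. Letting $\beta\downarrow M/(L+M)$ and $\tau\downarrow0$ gives the bound on $Q$.

Suppose that the algorithm is deterministic. Fix $\phi$ for which no query to $f_1$ is $\eps$-d-stationary, and let $t_1,\dots,t_Q$ be the first coordinates of these queries. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily small $\delta>0$ such that every $t_i/\delta$ is within $(1-\beta)/4$ of an integer. With $\zeta=\delta u/2$, all queries avoid $K$, so the algorithm fails on $f$.
\end{proof}

We can now classify constraints on curvature. Let $\A$ be a nonempty closed set of symmetric matrices such that $A'\preceq A\in\A$ implies $A'\in\A$. This monotonicity is natural, since any matrix below a sub-Hessian is again a sub-Hessian. Let $\mathcal F(\A,\Delta)$ be the class of l.s.c.\ functions with $f(0)-\inf f\le\Delta$ whose sub-Hessians all belong to $\A$. For a $C^2$ function, the last condition says exactly that $\nabla^2f(x)\in\A$ for all $x$.

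\begin{Theorem}[\bf dichotomy for curvature constraints]\label{dich}
Put $\A_+=\{A\in\A\mid A\succeq0\}$, and let $\eps,\Delta>0$.
\begin{itemize}
\item[(i)] If $\A_+$ is bounded, then the perturbed subderivative method solves $\mathcal F(\A,\Delta)$ within $C_\A(1+\Delta/\eps^2)$ queries, where $C_\A$ depends only on $\A$.
\item[(ii)] If $\A_+$ is unbounded, then no local algorithm with a finite query budget solves $\mathcal F(\A,\Delta)$.
\end{itemize}
In case (i), suppose in addition that $\A$ is convex and contains a positive definite matrix. Then $\lceil648\Lambda\Delta/\eps^2\rceil$ function values suffice, where $\Lambda=\max\{\tr A\mid A\in\A_+\}$.
\end{Theorem}
\begin{proof}
Suppose first that, for some integer $k\ge1$, every $A\in\A$ with $A\succeq-I/k$ satisfies $A\preceq kI$. Then $\A_+$ is bounded, and all members of the class have the $(k,1/k)$-conditional descent property. Theorem~\ref{main} and Markov's inequality give the bound in (i).

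Suppose next that no such $k$ exists. For every $k$ there is then $A_k\in\A$ with $A_k\succeq-I/k$ and a unit eigenvector $u_k$ whose eigenvalue exceeds $k$. For $0\le t\le k$ we have $tu_ku_k^\top-I/k\preceq A_k$, so this matrix lies in $\A$. Passing to a subsequence with $u_k\to u$, we get $tuu^\top\in\A$ for all $t\ge0$. Thus $\A_+$ is unbounded, and our two cases are exactly those of the theorem.

In the second case, let $A$ be a sub-Hessian of a function $\phi(\la u,\cdot\ra)$. Then $\la Ad,d\ra\le0$ for all $d\perp u$. For every $\delta>0$, a Schur complement argument gives $A-\delta I\preceq tuu^\top$ for large $t$. Hence $A-\delta I\in\A$, and $A\in\A$ by closedness. The functions of Lemma~\ref{oned} therefore belong to $\mathcal F(\A,\Delta)$, which proves (ii).

For the last assertion, consider the convex problem of maximizing $\tr A$ over $A\in\A$ subject to $A\succeq0$. It has finite value $\Lambda$ and satisfies the Slater condition. So there is a multiplier $W\succeq0$ with $\tr((I+W)A)\le\Lambda$ for all $A\in\A$. Put $V=(I+W)^{1/2}$ and $\tilde f(z)=f(Vz)$. The sub-Hessians of $\tilde f$ have the form $VAV$ with $A\in\A$, so Theorem~\ref{trace} applies to $\tilde f$. Finally, $\d f(Vz)(w)=\d\tilde f(z)(V^{-1}w)$ and $\|V^{-1}w\|\le\|w\|$. Hence $Vz$ is $\eps$-d-stationary for $f$ whenever $z$ is $\eps$-d-stationary for $\tilde f$.
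\end{proof}

\medskip\noindent{\bf Concluding remarks:} The rate $O(\eps^{-2})$ survives arbitrarily large positive curvature, as long as such curvature is accompanied by a fixed amount of negative curvature or occurs away from proximal points. By Theorem~\ref{dich}, nothing weaker is possible among closed constraints on the sub-Hessians alone. That theorem does not address classes with further structure, such as a known proximal mapping or convex constraints. Theorems~\ref{main} and~\ref{lower} determine the factor $(1+L/M)^{\Theta(n)}$ only up to the constant in the exponent, and we leave its exact value open.

\end{document}
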